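# Large Imaginary Steps Find Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complex-step method of Jongeneel, Yue and Kuhn assumes that the objective extends holomorphically to a strip whose imaginary cross-section is a cube, yet it only uses the ball inscribed in that cube. We ask what the rest of the cube is worth. If the Hessian is bounded on the strip, it makes global non-convex optimization possible with polynomially many evaluations. Fix the ratio between the radius of the feasible set and the width of the strip. Then one batch of $\widetilde O(n^2/\epsilon^2)$ evaluations yields a global $\epsilon$-minimizer over any closed set. This is optimal up to a logarithm at every accuracy scale $n^{-k/2}$, even among adaptive methods. Over a Euclidean ball, $\widetilde O(n/\epsilon^{9/2})$ evaluations suffice, and linear growth in $n$ is necessary. Polynomial approximation gives only $n^{O(\log(1/\epsilon))}$. If the cube is replaced by an $\ell_q$-ball with $q<\infty$, no polynomial bound holds. The constants grow exponentially in the squared ratio, which is also unavoidable.

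## 1 Introduction

Let $f$ be real-analytic, let $\mathcal X\subset\mathbb R^n$ be non-empty and compact, and consider the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x),\tag{1.1}$$

with global minimizer $x^\star$. Neither $f$ nor $\mathcal X$ needs to be convex, and $f$ is known only through its values. Jongeneel, Yue and Kuhn [JYK21] proposed to take these values at complex points. They assume that $f$ extends holomorphically to a strip $\mathcal D+i(-\bar\delta,\bar\delta)^n$ and run gradient descent with the estimator

$$g_\delta(x)=\frac n\delta\,\Im\big(f(x+i\delta u)\big)u,\qquad u\sim\mathbb S^{n-1},\quad 0<\delta<\bar\delta<1.\tag{1.2}$$

For non-convex $f$, this gives an expected squared gradient norm of $\epsilon$ after $O(n/\epsilon)$ evaluations.

The assumption permits much more than the estimator uses. The admissible imaginary parts fill a cube, whereas those in (1.2) lie in the inscribed ball, and the corners of the cube are $\sqrt n$ times farther out. *What can a method gain from the rest of the cube?*

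We show that it can solve (1.1) globally. One evaluation, far from the real space, gives an unbiased estimate of $f(x)-f(0)$ for all feasible $x$ at once, with variance only linear in $n$.

**Notation** We write $\mathbb B^n$ and $\mathbb S^{n-1}$ for the real Euclidean unit ball and sphere, and $\mathbb T^n=\{\zeta\in\mathbb C^n:|\zeta_j|=1\ \forall j\}$. The expression $y\sim\mathcal Y$ means that $y$ is uniform on $\mathcal Y$. The product $u^\mathsf Tv$ involves no conjugation. The symbol $\|\cdot\|_2$ denotes the usual norm on $\mathbb C^n$ and its operator norm. Positive constants $c,C$ may change between lines and depend only on their subscripts. The notation $\widetilde O$ hides logarithms.

### 1.1 Related work

Numerical differentiation through Cauchy's formula goes back to [LM67]. The analysis of (1.2) was extended to noisy oracles in [Jon21]. In the non-convex case, both [JYK21] and [Jon21] give local guarantees.

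Global optimization with a Lipschitz gradient requires exponentially many evaluations [NY83]. The usual route to upper bounds is uniform approximation; see [Kri26] for the relation between the two problems. On a cube, uniform approximation remains intractable when all partial derivatives are bounded by one [NW09]. Vybíral [Vyb14] obtained quasi-polynomial bounds for suitable classes of infinitely differentiable functions by Taylor expansion. For analytic functions on a ball, polynomial approximation of degree $O(\log(1/\epsilon))$ takes $n^{O(\log(1/\epsilon))}$ values. We know of no better earlier bound for the class studied here.

Polynomial bounds are known in other settings. Those of [ADM23] for holomorphic functions concern the $L^2$-norm and require the variables to have summable importance. Kunsch [Kun18] treats the uniform norm with equally important variables, but uses general random linear functionals instead of function values.

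Our estimator is closest to those of [Bub+19; Car+23], which reweight one sample to approximate the gradient of a Gaussian convolution throughout a ball. We borrow this reweighting idea. With the Cauchy kernel it reproduces $f$ itself, so there is no smoothing bias to force the ball to shrink with $n$ and $\epsilon$. Section 5 builds on the convexification of trust-region problems by an eigenvalue shift [HK17] and on probing matrices with random signs [BKS07]. Section 6 uses truncated likelihood ratios, as in [SER18].

### 1.2 Geometric considerations

We use a quantitative form of [JYK21, Assumption 3.1], in which the gradient is Lipschitz on the strip and not only on its real part.

**Assumption 1.1** (Smoothness on the strip)**.** *We have $\mathcal X\subseteq\mathbb B^n$ and $\rho\in(0,1]$. The function $f$ is real on $(-3,3)^n$ and holomorphic on $\Omega=(-3,3)^n+i(-\rho,\rho)^n$, with*

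$$\|\nabla f(0)\|_2\le1,\qquad\|\nabla^2f(z)\|_2\le1\quad\forall z\in\Omega.$$

*We denote this class of functions by $\mathcal F_n(\rho)$.*

The unit constants are a normalization. For a feasible radius $R$, half-width $\bar\delta\le R$, Hessian bound $L$ and $\|\nabla f(0)\|_2\le LR$, pass to $f(R\,\cdot)/(LR^2)$. Then $\rho=\bar\delta/R$, and $\epsilon$ becomes $\epsilon/(LR^2)$. In particular, our bounds stay polynomial if $L$ grows polynomially in $n$.

For example, let $f(x)=\frac12x^\mathsf TAx+\sum_l\varphi_l(a_l^\mathsf Tx)$, where $\|a_l\|_1\le1$ and $|\varphi_l''|\le1$ on $(-3,3)+i(-\rho,\rho)$. Its Hessian on $\Omega$ is bounded by $\|A\|_2+\|\sum_la_la_l^\mathsf T\|_2$. The chained Rosenbrock and Rastrigin functions have Hessian bounds independent of $n$. The assumption does exclude simple functions: for $\cos(\sum_jx_j/\sqrt n)$ the bound is of order $e^{\rho\sqrt n}$.

**Assumption 1.2** (Complex oracle)**.** *A call at $z\in\Omega$ returns $f(z)$, exactly unless noise is mentioned.*

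A method knows $\mathcal X$, $\rho$ and $\epsilon\in(0,\frac12]$, and may be adaptive and randomized. It *has accuracy $\epsilon$* if, for every $f$ in the class, its output $\hat x\in\mathcal X$ satisfies $f(\hat x)\le f(x^\star)+\epsilon$ with probability at least $2/3$. We count oracle calls only. Our methods minimize explicit non-convex models, and we do not claim polynomial running time.

**Contribution** For fixed $\rho$ we prove the following bounds on the number of calls. The lower bounds hold at $\epsilon=c_kn^{-k/2}$, for every integer $k\ge0$ and all large $n$.

| Feasible set | Upper bound | Lower bound |
|---|---|---|
| arbitrary closed $\mathcal X\subseteq\mathbb B^n$ | $O(n^2\epsilon^{-2}\log(1/\epsilon))$, in one batch | $c_kn^2\epsilon^{-2}$ |
| $\mathbb B^n$ | $\widetilde O(\min\{n^2\epsilon^{-2},\,n\epsilon^{-9/2}\})$ | $c_kn\epsilon^{-2}$ |

On a ball, a global minimum thus has the same dimension dependence as a stationary point in [JYK21], up to logarithms. We also show that the cube cannot be replaced by any other $\ell_q$-ball, and that the dependence $e^{\Theta(1/\rho^2)}$ on the width is necessary. Under noise, no polynomial bound is possible with the query points of (1.2).

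**Structure** Section 2 collects tools and Section 3 introduces the estimator. Sections 4 and 5 treat closed sets and the ball, respectively. Section 6 contains the lower bounds. Three standard matrix routines are recalled in the Appendix.

## 2 Preliminaries

### 2.1 Notions from complex analysis

We transfer Cauchy's formula from the disc to the strip. Put $\alpha=\pi/(4\rho)$ and

$$\psi(\zeta)=\frac1\alpha\operatorname{artanh}\big(\zeta\tanh(2\alpha)\big),\qquad t(x)=\frac{\tanh(\alpha x)}{\tanh(2\alpha)}.$$

The map $\psi$ is holomorphic near the closed unit disc, where $|\psi|\le2$ and $|\Im\psi|<\rho$. For $x\in[-1,1]$ we have $|t(x)|<1$ and $\psi(t(x))=x$. We apply $\psi$ to vectors coordinatewise. For $x\in\mathbb B^n$ define

$$\kappa_x(\zeta)=\prod_{j=1}^n\frac1{1-t(x_j)\bar\zeta_j},\qquad\Gamma_x=\prod_{j=1}^n\frac1{1-t(x_j)^2}.$$

**Lemma 2.1** (The Cauchy kernel)**.** *Let $\zeta\sim\mathbb T^n$, $z=\psi(\zeta)$ and $x\in\mathbb B^n$. For every $\varphi$ holomorphic on $\Omega$,*

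$$\mathbb E[\varphi(z)\kappa_x]=\varphi(x),\qquad\mathbb E[\varphi(z)\overline{\kappa_x}]=\varphi(0),\qquad\mathbb E[\varphi(z)|\kappa_x|^2]=\Gamma_x\varphi(x).\tag{2.1}$$

*Moreover, $\Gamma_x\le\exp(\|x\|_2^2/\rho^2)$.*

*Proof.* The first and third identities are the Cauchy and Poisson formulas for $\varphi\circ\psi$ on the polydisc. The second is the mean value property of $\varphi(\psi(\zeta))\prod_j(1-t(x_j)\zeta_j)^{-1}$. For $|s|\le1$, convexity gives $|\sinh(\alpha s)|\le\frac{|s|}2\sinh(2\alpha)$. Hence

$$\frac1{1-t(s)^2}=\frac{\cosh^2(\alpha s)}{1-\sinh^2(\alpha s)/\sinh^2(2\alpha)}\le\frac{e^{\alpha^2s^2}}{1-s^2/4}\le e^{(\alpha^2+1/3)s^2}\le e^{s^2/\rho^2},$$

where we used $\pi^2/16+1/3<1$. Multiply over the coordinates. □

The bound on $\Gamma_x$ does not depend on $n$. This is where the cube matters: every coordinate may use the full width $\rho$ at the same time.

### 2.2 Probabilistic inequalities

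We use the following standard facts; see [BLM13; Led01] for background.

**(P1)** If $Y$ has variance at most $V$, the median of $\lceil8\log(1/\gamma)\rceil$ independent averages, each of $\lceil4V/\epsilon^2\rceil$ independent copies of $Y$, is within $\epsilon$ of $\mathbb EY$ with probability at least $1-\gamma$. This follows from the inequalities of Chebyshev and Hoeffding.

**(P2)** If $Y$ is a complex function of independent variables $z_1,\dots,z_n$, and $Y_j$ is a function of the variables other than $z_j$, then $\mathbb E|Y-\mathbb EY|^2\le\sum_j\mathbb E|Y-Y_j|^2$ (Efron–Stein).

**(P3)** If $W\in(\mathbb R^m)^{\otimes d}$ is standard Gaussian, then with probability at least $0.95$,

$$|W^\mathsf T(u_1\otimes\dots\otimes u_d)|\le C_d\sqrt m\,\prod_{l=1}^d\|u_l\|_2\qquad\forall u_1,\dots,u_d\in\mathbb C^m.$$

For real vectors this is a union bound over $\frac1{2d}$-nets of the spheres. Splitting into real and imaginary parts costs a factor of at most $2^d$.

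**(P4)** If $\varphi$ is $\Lambda$-Lipschitz on $(\mathbb S^{m-1})^d$ in the Euclidean metric, then under the uniform measure $\mathbb P(\varphi\ge\mathbb E\varphi+s)\le C\exp(-cms^2/\Lambda^2)$ for all $s>0$.

## 3 A global imaginary oracle

Draw $\zeta\sim\mathbb T^n$, evaluate $f$ at $z=\psi(\zeta)$, and form the random function

$$G(x)=-2\,\big(\Im f(z)+\xi\big)\,\Im\kappa_x(\zeta),\qquad x\in\mathbb B^n.\tag{3.1}$$

Here $\xi$ is optional real noise, independent across calls, with $\mathbb E[\xi\mid z]=0$ and $\mathbb E[\xi^2\mid z]\le\sigma^2$. Like (1.2), this estimator uses the imaginary part of a single value. However, its query point does not depend on $x$, and it has no small parameter.

**Proposition 3.1** (Mean and variance of the oracle)**.** *If $f\in\mathcal F_n(\rho)$, then for every $x\in\mathbb B^n$,*

$$\mathbb E[G(x)]=f(x)-f(0),\qquad\mathbb E[G(x)^2]\le4e^{1/\rho^2}(100n+\sigma^2).$$

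*Proof.* The first two identities in (2.1) give $\mathbb E[2if(z)\Im\kappa_x]=f(x)-f(0)$. Taking real parts proves the first claim.

Let $\mathbb E_x$ denote expectation under the probability density $|\kappa_x|^2/\Gamma_x$. The coordinates of $z$ remain independent under this law, and $\mathbb E_x\varphi(z)=\varphi(x)$ for holomorphic $\varphi$. Since $f(x)$ is real,

$$\mathbb E[G(x)^2]\le4\Gamma_x\big(\mathbb E_x|f(z)-f(x)|^2+\sigma^2\big).\tag{3.2}$$

Write $\Delta=z-x$ and $\Delta_j=a+ib$, so that $|b|<\rho$. From $\mathbb E_x\Delta_j^2=0$ we get $\mathbb E_xa^2=\mathbb E_xb^2$. From $\mathbb E_x\Delta_j^4=0$ we get $\mathbb E_x|\Delta_j|^4=8\mathbb E_x[a^2b^2]$. Therefore

$$\mathbb E_x|\Delta_j|^2\le2\rho^2,\qquad\mathbb E_x|\Delta_j|^4\le8\rho^4.$$

Let $z^{(j)}$ be $z$ with its $j$th coordinate replaced by $x_j$. As $\Omega$ is convex,

$$|f(z)-f(z^{(j)})|\le|\partial_jf(z^{(j)})||\Delta_j|+\tfrac12|\Delta_j|^2.$$

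The vector $z^{(j)}$ is independent of $\Delta_j$, so (P2) yields

$$\mathbb E_x|f(z)-f(x)|^2\le4\rho^2\sum_j\mathbb E_x|\partial_jf(z^{(j)})|^2+4n\rho^4.$$

Next, $|\partial_jf(z^{(j)})|\le|\partial_jf(x)|+|\partial_jf(z)-\partial_jf(x)|+|\Delta_j|$. Since $\|\nabla f(x)\|_2\le2$ and $\|\nabla f(z)-\nabla f(x)\|_2\le\|\Delta\|_2$,

$$\sum_j\mathbb E_x|\partial_jf(z^{(j)})|^2\le3\big(4+2\mathbb E_x\|\Delta\|_2^2\big)\le12+12n\rho^2.$$

Thus $\mathbb E_x|f(z)-f(x)|^2\le48\rho^2+52n\rho^4\le100n$. Insert this and Lemma 2.1 into (3.2). □

## 4 Optimization over closed sets

Since the same evaluations serve every $x$, a search over exponentially many points costs only the logarithm of their number.

**Algorithm 1** Global optimization from one batch

> **Input:** a set $\mathcal X\subseteq\mathbb B^n$ and parameters $\rho,\epsilon,\sigma$.
>
> 1. Choose a maximal $\epsilon/8$-separated set $\mathcal N\subseteq\mathcal X$.
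> 2. Draw independent $\zeta_1,\dots,\zeta_K\sim\mathbb T^n$, call the oracle at each $\psi(\zeta_l)$, and form $G_1,\dots,G_K$ by (3.1).
> 3. For each $x\in\mathcal N$, let $\hat f(x)$ be the median of means of $G_1(x),\dots,G_K(x)$.
> 4. Return a minimizer of $\hat f$ over $\mathcal N$.

**Theorem 4.1** (Complexity of Algorithm 1)**.** *Under Assumption 1.1, Algorithm 1 has accuracy $\epsilon$ with*

$$K\le C\,e^{1/\rho^2}\,\frac{n(n+\sigma^2)}{\epsilon^2}\log\frac1\epsilon$$

*non-adaptive calls.*

*Proof.* A volume comparison gives $|\mathcal N|\le(1+16/\epsilon)^n$. Choose the blocks as in (P1), with tolerance $\epsilon/4$, failure probability $1/(3|\mathcal N|)$ and the variance bound of Proposition 3.1. This gives the stated $K$. With probability at least $2/3$, we have $|\hat f(x)-f(x)+f(0)|\le\epsilon/4$ on all of $\mathcal N$. The function $f$ is $2$-Lipschitz on $\mathbb B^n$, so $\min_{\mathcal N}f\le f(x^\star)+\epsilon/4$. The error of the output is therefore at most $3\epsilon/4$. □

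Noise with standard deviation up to $\sqrt n$ costs only a constant factor. With $\mathcal X=\mathbb B^n$, the same batch approximates $f-f(0)$ uniformly on the ball.

## 5 Optimization over the ball

We now reduce the dimension dependence to nearly linear. This leaves too few calls to learn even the Hessian at the origin. Write

$$f(z)=f(0)+g^\mathsf Tz+\tfrac12z^\mathsf THz+h(z),\qquad g=\nabla f(0),\quad H=\nabla^2f(0).$$

The cube helps a second time, by making $h$ Lipschitz in the maximum norm. In that norm, the ball has nets of logarithmic size $O(\log n)$ at each fixed resolution.

**Lemma 5.1** (The Taylor remainder)**.** *Let $f\in\mathcal F_n(\rho)$.*

*(i) We have $h/2\in\mathcal F_n(\rho)$, and $|h(x)-h(y)|\le\rho^{-1}\|x-y\|_\infty$ for all $x,y\in\mathbb B^n$.*

*(ii) To any prescribed accuracy, $2n$ exact calls give $g$ or a product $Hv$, and three calls give $\Im h(z)$ for $z\in\Omega$.*

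*Proof.* The first claim holds because $\nabla h(0)=0$ and $\|\nabla^2h\|_2\le2$. Suppose that $z\in\mathbb B^n$ or $\|z\|_\infty\le\rho/2$. Then $z+sw\in\Omega$ whenever $|s|\|w\|_\infty<\rho/2$. Cauchy's estimate for $s\mapsto u^\mathsf T\nabla^2f(z+sw)u$ gives

$$|D^3f(z)[u,u,w]|\le2\rho^{-1}\|u\|_2^2\|w\|_\infty.$$

Consequently,

$$|\nabla h(z)^\mathsf Tw|=\Big|\int_0^1(1-s)D^3f(sz)[z,z,w]\,ds\Big|\le\rho^{-1}\|z\|_2^2\|w\|_\infty.$$

This proves (i), and shows that $|h(z)|\le\rho^{-1}\|z\|_2^3$ when $\|z\|_\infty\le\rho/2$. For any $z=u+iv$ and small $s>0$, it follows that

$$\big|\Im f(\pm sz)\mp s\,g^\mathsf Tv-s^2u^\mathsf THv\big|\le\rho^{-1}s^3\|z\|_2^3.$$

Two calls thus give $g^\mathsf Tv$ and $u^\mathsf THv$ to any accuracy. For (ii), use coordinate vectors and the identity $\Im h(z)=\Im f(z)-g^\mathsf Tv-u^\mathsf THv$. □

**Theorem 5.2** (Nearly linear complexity)**.** *Under Assumptions 1.1 and 1.2 with $\mathcal X=\mathbb B^n$, there is a method of accuracy $\epsilon$ that uses at most*

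$$C\,e^{1/\rho^2}\rho^{-4}\,\frac n{\epsilon^{9/2}}\log^2\frac n\epsilon$$

*calls.*

*Proof.* It suffices to reach the error $17\epsilon$ and then rescale $\epsilon$. Let $k=\lceil(\rho\epsilon)^{-2}\rceil+1$. If $n\le2k$, Theorem 4.1 already gives the bound. Assume that $n>2k$, so that $\log(1/(\rho\epsilon))\le\log n$. Each of Steps 1–3 fails with probability at most $1/10$. We call an object *explicit* if it is known without further calls.

*Step 1: learning the remainder.* Let $\mathcal N=(\rho\epsilon)\mathbb Z^n\cap\mathbb B^n$. Rounding towards zero moves any point of the ball into $\mathcal N$ and changes each coordinate by at most $\rho\epsilon$. Integer vectors satisfy $\|a\|_1\le\|a\|_2^2$. Each point of $\mathcal N/(\rho\epsilon)$ is therefore a sum of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$, and $\log|\mathcal N|\le k\log(2n+1)$.

Apply Proposition 3.1 and (P1) to $h/2$. With $Ce^{1/\rho^2}nk\epsilon^{-2}\log n$ calls we obtain numbers $\hat h_y$ such that $|\hat h_y-h(y)|\le\epsilon$ for all $y\in\mathcal N$. Here half of the tolerance is reserved for the error in Lemma 5.1(ii). That error can be made small enough because the weights $\kappa_y(\zeta)$ are known before the calls. Define

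$$\hat h(x)=\min_{y\in\mathcal N}\big\{\hat h_y+\rho^{-1}\|x-y\|_\infty\big\}.$$

This function is $\rho^{-1}$-Lipschitz in the maximum norm, and Lemma 5.1(i) gives $|\hat h-h|\le3\epsilon$ on $\mathbb B^n$.

*Step 2: making the unknown quadratic convex.* Start with $E_0=\{0\}$. For $j=1,\dots,k$, use Lemma A.1(i) to find a unit vector $v_j\perp E_{j-1}$ that minimizes $v^\mathsf THv$ among such vectors up to $\epsilon$. Compute $w_j$ with $\|w_j-Hv_j\|_2\le\epsilon/k$, and set $E_j=E_{j-1}+\operatorname{span}\{v_j,w_j\}$. This takes $Ck\epsilon^{-1}\log n$ products with $H$.

Let $\nu=\max_jv_j^\mathsf Tw_j$ and $V=\operatorname{span}\{v_1,\dots,v_k\}$. A unit vector orthogonal to $E_k$ was admissible in every round. Also, the matrix $(v_l^\mathsf THv_j)_{l,j}$ differs entrywise by at most $\epsilon/k$ from $\operatorname{diag}(v_j^\mathsf Tw_j)$, since $v_l\perp w_j$ for $l>j$. Hence

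$$v^\mathsf THv\ge(\nu-2\epsilon)\|v\|_2^2\quad(v\perp E_k),\qquad v^\mathsf THv\le(\nu+\epsilon)\|v\|_2^2\quad(v\in V).\tag{5.1}$$

Let $Q$ be the orthogonal projector onto $E_k^\perp$, and put

$$\tau=\max\{0,2\epsilon-\nu\},\qquad A=QHQ+\tau I.$$

Then $0\preceq A\preceq4I$, and a product with $A$ costs one product with $H$.

With $P=I-Q$, we have $H-QHQ=HP+(HP)^\mathsf TQ$. Multiplying $H$ with a basis of $E_k$ and symmetrizing therefore gives an explicit symmetric $B$, of rank at most $4k$, with $\|H-QHQ-B\|_2\le\epsilon$. Compute also $\hat g$ with $\|\hat g-g\|_2\le\epsilon$. Define

$$\phi(x)=\hat g^\mathsf Tx+\tfrac12x^\mathsf TBx+\hat h(x),\qquad F(x)=\tfrac12x^\mathsf TAx+\phi(x).$$

The function $\phi$ is explicit, and

$$\big|F(x)-f(x)+f(0)-\tfrac\tau2\|x\|_2^2\big|\le5\epsilon\qquad\forall x\in\mathbb B^n.\tag{5.2}$$

*Step 3: solving a family of convex problems at once.* Let the at most $4k+1$ orthonormal columns of $U$ span $\hat g$ and the range of $B$. Since $\|\hat g\|_2+\|B\|_2\le4$, the function $\phi$ is $1$-Lipschitz on the ball in the norm

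$$\|x\|_*=\rho^{-1}\|x\|_\infty+4\|U^\mathsf Tx\|_2=\max_{p\in\mathcal P}p^\mathsf Tx,$$

where $\mathcal P=\{a+Ub:\|a\|_1\le\rho^{-1},\ \|b\|_2\le4\}$. For $x,y\in\mathbb B^n$ we thus have

$$F(x)\le\phi(y)+\tfrac12x^\mathsf TAx+\|x-y\|_*,\tag{5.3}$$

with equality at $y=x$. Therefore $\min_{\mathbb B^n}F=\min_{\mathbb B^n}(\phi+S)$, where

$$S(y)=\min_{x\in\mathbb B^n}\big\{\tfrac12x^\mathsf TAx+\|x-y\|_*\big\}.$$

We estimate $S$ for all $y$ simultaneously. Let $M_\lambda=(A+\lambda I)^{-1}$. The minimax theorem and Lagrangian duality give

$$S(y)=\sup_{p\in\mathcal P,\ \lambda>0}\big\{p^\mathsf Ty-\tfrac12p^\mathsf TM_\lambda p-\tfrac\lambda2\big\}.\tag{5.4}$$

The derivative of this expression in $\lambda$ is $\frac12\|M_\lambda p\|_2^2-\frac12$. It is at least $-\frac12$, and it is non-positive for $\lambda\ge5/\rho\ge\|p\|_2$. Restricting $\lambda$ to the grid $\{\epsilon,2\epsilon,\dots,\lceil5/(\rho\epsilon)\rceil\epsilon\}$ thus loses at most $\epsilon/2$.

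For $p=a+Ub$,

$$p^\mathsf TM_\lambda p=a^\mathsf TM_\lambda a+(2a+Ub)^\mathsf T(M_\lambda U)b.\tag{5.5}$$

As $\|a\|_1\le\rho^{-1}$, the first term needs only an *entrywise* approximation of $M_\lambda$. Draw independent $s_1,\dots,s_J\sim\{-1,1\}^n$ and consider

$$\hat M_\lambda=\frac1J\sum_{l=1}^J(M_\lambda s_l)s_l^\mathsf T.$$

For $\lambda\ge\epsilon$, each entry of $\hat M_\lambda-M_\lambda$ is a sum of independent signs whose squared coefficients add up to at most $\|M_\lambda\|_2^2/J\le1/(J\epsilon^2)$. Take $J=\lceil C(\rho\epsilon)^{-4}\log n\rceil$. By Hoeffding's inequality, with probability at least $9/10$ all these entries have modulus at most $\rho^2\epsilon/2$, for every $\lambda$ on the grid. Using $\hat M_\lambda$ then changes the first term of (5.5) by at most $\epsilon/2$.

It remains to apply $M_\lambda$ to the $s_l$ and to the columns of $U$. Use the polynomials of Lemma A.1(ii) with $\eta=c\rho^2\epsilon/\sqrt n$. With sufficiently accurate products, this changes (5.5) by at most another $\epsilon/2$. The same vectors $A^js_l$ and $A^jU$ serve every $\lambda$, so the number of products is at most

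$$C(J+k)\epsilon^{-1/2}\log n\le C\rho^{-4}\epsilon^{-9/2}\log^2n.$$

Insert these approximations into (5.4), and maximize over $a$, $b$ and the grid. This gives an explicit continuous function $\hat S$ with $|\hat S-S|\le\epsilon$.

*Step 4: minimizing the model.* Let $\hat y$ minimize $\phi+\hat S$ over the ball. By Lemma A.1(iii), $C/\epsilon$ products give an $\epsilon$-minimizer $\bar x$ of the problem defining $S(\hat y)$. By (5.3), $F(\bar x)\le\min_{\mathbb B^n}F+3\epsilon$. Then (5.2) implies

$$f(\bar x)-\tfrac\tau2\big(1-\|\bar x\|_2^2\big)\le f(x^\star)+13\epsilon.\tag{5.6}$$

If $\tau=0$, return $\bar x$.

*Step 5: moving to the sphere.* If $\tau>0$, we need a direction of negative curvature that hardly changes $h$. The space $V'=V\cap\bar x^\perp$ has dimension at least $k-1$. An extreme point of $V'\cap[-1,1]^n$ therefore has at least $k-1$ coordinates equal to $\pm1$. Rescaling it gives $v\in V'$ with

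$$\|v\|_2^2=1-\|\bar x\|_2^2,\qquad\|v\|_\infty\le(k-1)^{-1/2}\le\rho\epsilon.$$

Using Lemma 5.1(ii), choose its sign so that $(g+H\bar x)^\mathsf Tv\le\epsilon$, and return $\bar x+v\in\mathbb S^{n-1}$. Since $\nu+\epsilon=3\epsilon-\tau$, Lemma 5.1(i), (5.1) and (5.6) yield

$$f(\bar x+v)\le f(\bar x)+\epsilon+\tfrac12(3\epsilon-\tau)\|v\|_2^2+\epsilon\le f(x^\star)+17\epsilon.$$

Each product costs $2n$ calls, and adding the costs of the five steps gives the claim. □

## 6 Lower bounds

All hard instances below are entire. In Theorems 6.2–6.4, the method may query anywhere in $\mathbb C^n$ and sees exact real and imaginary parts. An analytic function cannot vanish outside a small region, so we hide the minimizer in a random Gaussian background instead.

**Lemma 6.1** (Hiding a minimizer)**.** *Let $\Phi:\mathbb C^n\to\mathbb C^D$ be entire and real on $\mathbb R^n$. Suppose that $\|\Phi\|_2\le2$ on $\mathcal X$ and $\|\Phi\|_2=1$ on a finite set $\Theta\subseteq\mathcal X$. Let $W\in\mathbb R^D$ be standard Gaussian, let $\theta\sim\Theta$ be independent of $W$, and for $\gamma,\lambda>0$ put*

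$$f(z)=-\gamma\,\big(W+\lambda\Phi(\theta)\big)^\mathsf T\Phi(z).$$

*Assume the following for a class $\mathcal F$ and some $\eta\in(0,1/64]$.*

*(a) With probability at least $0.9$, both $f\in\mathcal F$ and $\sup_{\mathcal X}|W^\mathsf T\Phi|\le\lambda/4$.*

*(b) Each orthogonal projector $P$ of rank at most $2K+1$ satisfies $\|P\Phi(\theta)\|_2^2\ge\eta$ for at most a fraction $\frac14e^{-\lambda^2\eta}$ of $\Theta$.*

*Then no method with $K$ calls has accuracy $\gamma\lambda/4$ on $\mathcal F$. If $\Phi$ maps $\Theta$ bijectively onto an orthonormal basis and $\lambda\ge8$, then (b) holds with $\eta=\lambda^{-2}$ whenever $2K+1\le D/(11\lambda^2)$.*

*Proof.* Let $\mathcal E$ be the event that $\hat x$ is $\gamma\lambda/4$-optimal and $\sup_{\mathcal X}|W^\mathsf T\Phi|\le\lambda/4$. A method of the stated accuracy has $\mathbb P(\mathcal E)\ge0.6$. We fix its internal randomness and show that $\mathbb P(\mathcal E)\le1/2$.

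Put $Y=W+\lambda\Phi(\theta)$ and $J=2K+1$. By (b), $J<D$. A call reveals two real linear functionals of $Y$. After Gram–Schmidt orthogonalization and padding, we may assume that the method observes $y_j=a_j^\mathsf TY$ for $j<J$. Here $a_1,\dots,a_J$ are orthonormal, $a_j$ depends only on $y_1,\dots,y_{j-1}$, and $\Phi(\hat x)\in\operatorname{span}\{a_1,\dots,a_J\}$.

Let $m_j=\lambda a_j^\mathsf T\Phi(\theta)$. Let $T$ be the first index with $\sum_{j\le T}m_j^2\ge\lambda^2\eta$, or $\infty$ if there is none. On $\mathcal E$, comparing $f(\hat x)$ with $f(\theta)$ gives $\Phi(\theta)^\mathsf T\Phi(\hat x)\ge1/4$. Since $\|\Phi(\hat x)\|_2\le2$, this implies $\sum_{j\le J}m_j^2\ge\lambda^2/64$, and so $T\le J$.

Let $\mathbb P_0$ be the law under which $Y=W$. The $a_j$ are then independent of $\theta$, so (b) gives $\mathbb P_0(T\le J)\le\frac14e^{-\lambda^2\eta}$. Given $\theta$ and the past, $y_j$ is Gaussian with unit variance. Its mean is $0$ under $\mathbb P_0$ and $m_j$ under $\mathbb P$. The event $\{T=j\}$ is determined by $\theta,y_1,\dots,y_{j-1}$. Hence

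$$\mathbb P(T\le J)=\mathbb E_0\big[\mathbf 1_{\{T\le J\}}Z\big],\qquad Z=\exp\Big(\sum_{j<\min\{T,J\}}\big(m_jy_j-\tfrac12m_j^2\big)\Big).$$

Now $Z^2=\exp(\sum(2m_jy_j-2m_j^2))\exp(\sum m_j^2)$, with sums over the same range. The first factor is a stopped exponential martingale of mean one, and the second is at most $e^{\lambda^2\eta}$. The Cauchy–Schwarz inequality gives $\mathbb P(T\le J)\le1/2$.

In the orthonormal case, $\|P\Phi(\theta)\|_2^2$ has mean at most $J/D$. Markov's inequality bounds the fraction in (b) by $J\lambda^2/D\le1/11<1/(4e)$. □

We use two choices of $\Phi$. For the first, fix $d\ge2$, let $m=\lfloor n/d\rfloor$, split the first $dm$ coordinates into blocks $z^1,\dots,z^d\in\mathbb C^m$, and put

$$\Phi(z)=d^{d/2}\,z^1\otimes\dots\otimes z^d,\qquad D=m^d.\tag{6.1}$$

By the inequality of arithmetic and geometric means, $\|\Phi(z)\|_2\le\|z\|_2^d$. In the points constructed below, unused coordinates are zero. Let $\Theta_0$ consist of the points whose blocks are coordinate vectors times $d^{-1/2}$. Then $\Phi(\Theta_0)$ is the standard basis.

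### 6.1 Dimension and accuracy

**Theorem 6.2** (Optimality of the exponents)**.** *For every integer $k\ge0$ there is $c_k>0$ such that, for all $\rho\in(0,1]$ and all large $n$, accuracy $c_kn^{-k/2}$ on $\mathcal F_n(\rho)$ requires*

*(i) at least $c_kn^{k+2}$ calls for some finite set $\mathcal X\subset\mathbb B^n$;*

*(ii) at least $c_kn^{k+1}$ calls for $\mathcal X=\mathbb B^n$.*

*Proof.* Use (6.1) with $d=k+2$. In both parts, $\lambda$ will lie between $c_d\sqrt m$ and $C_d\sqrt m$. On the event in (P3), the tensor $W+\lambda\Phi(\theta)$ satisfies the same bound with a larger constant. On $\Omega$ each block has norm at most $4\sqrt m$, so

$$\|\nabla^2f\|_2\le\gamma C_dm^{(d-1)/2}.$$

Also, $\nabla f(0)=0$. We may thus take $\gamma=c_dm^{-(d-1)/2}$, which gives $\gamma\lambda/4\ge c_kn^{-k/2}$.

For (ii), take $\Theta=\Theta_0$ and $\lambda=C_d\sqrt m$ large enough that (P3) gives (a). Lemma 6.1 yields a lower bound of order $D/\lambda^2\ge c_dm^{d-1}$.

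For (i), we construct a set of which every projector of small rank captures only a few points. Let $\theta$ have independent blocks that are uniform on $d^{-1/2}\mathbb S^{m-1}$. Then $\mathbb E[\Phi(\theta)\Phi(\theta)^\mathsf T]=I/D$. If $\operatorname{rank}P\le D/1024$, it follows that $\mathbb E\|P\Phi(\theta)\|_2\le1/32$. The tensor product is $\sqrt d$-Lipschitz on $(\mathbb S^{m-1})^d$, so for large $m$, (P4) gives

$$\mathbb P\big(\|P\Phi(\theta)\|_2\ge1/16\big)\le e^{-\beta m}$$

with some $\beta=\beta(d)>0$.

Draw $M=\lceil e^{\beta m/2}\rceil$ such points independently. For a fixed $P$, the probability that at least $4D^2$ of them satisfy $\|P\Phi(\theta)\|_2\ge1/16$ is at most $(Me^{-\beta m})^{4D^2}\le e^{-4D^2}$. The set of projectors of rank at most $D/1024$ contains a $1/16$-net of size at most $33^{D^2}$ in the operator norm. Since $33<e^4$, there is a set $\Theta$ of $M$ points such that *every* projector of this rank satisfies $\|P\Phi(\theta)\|_2\ge1/8$ for fewer than $4D^2$ of them.

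Take $\mathcal X=\Theta$, $\eta=1/64$ and $\lambda=4\sqrt{3\log M}$. A union bound gives $\max_\Theta|W^\mathsf T\Phi|\le\lambda/4$ with probability at least $1-2M^{-1/2}$. Together with (P3), this proves (a) for large $m$. Finally,

$$\frac{4D^2}M\,e^{\lambda^2\eta}=4D^2M^{-1/4}\longrightarrow0,$$

so (b) holds whenever $2K+1\le D/1024$. □

For fixed $\rho$ and $k$, the worst-case complexity over closed sets at accuracy $c_kn^{-k/2}$ therefore lies between constant multiples of $n^{k+2}$ and $n^{k+2}\log n$. The case $k=0$ shows that Theorem 5.2 is nearly optimal in $n$ and does not extend to arbitrary closed sets.

### 6.2 The shape and width of the strip

**Theorem 6.3** (No other $\ell_q$-ball suffices)**.** *Let $1\le q<\infty$, and replace $\Omega$ in Assumption 1.1 by $\{z\in\mathbb C^n:\|\Im z\|_q<\rho\}$. For every $k\ge1$ there is $\epsilon>0$, independent of $n$, such that accuracy $\epsilon$ over $\mathbb B^n$ requires at least $c_{k,q}n^k$ calls for all large $n$.*

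*Proof.* Increasing $q$ or $\rho$ shrinks the class, so assume that $\rho=1$ and that $q\ge4$ is an even integer. Constants in this proof depend on $q$ and $k$. Take $d=q(k+1)/2$, $\Theta=\Theta_0$ and

$$\widetilde\Phi(z)=\chi(z)\Phi(z),\qquad\chi(z)=\exp\Big(d^{1-q/2}-\sum_jz_j^q\Big).$$

Then $\chi=1$ on $\Theta_0$ and $0<\chi\le2$ on $\mathbb R^n$.

By homogeneity and compactness, $\Re(s^q)\ge\frac12|s|^q-C|\Im s|^q$ for all $s\in\mathbb C$. Also, $\|(z_j^{q-1})_j\|_2\le\|z\|_q^{q-1}$. Thus, for $\|\Im z\|_q<1$, the value, gradient and Hessian of $\chi$ have norm at most

$$C(1+\|z\|_q)^{2q}e^{-\|z\|_q^q/2}.$$

The function $\Phi(\theta)^\mathsf T\Phi(z)$ is a monomial in $d$ coordinates. It and its first two derivatives are bounded by $C(1+\|z\|_q)^d$. On the event in (P3), the corresponding bound for $W^\mathsf T\Phi(z)$ is

$$C\sqrt m\,(1+\|z\|_2)^d\le Cn^{1/2+d/2-d/q}(1+\|z\|_q)^d.$$

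Take $\lambda=Cn^{1/2+d/2-d/q}$ and $\gamma=c/\lambda$. By the product rule and (P3), condition (a) holds for $\widetilde\Phi$. The accuracy $\gamma\lambda/4$ is a constant, and $D/\lambda^2\ge cn^{2d/q-1}=cn^k$. Apply Lemma 6.1. □

In particular, smoothness on the Euclidean tube, which contains all query points of (1.2), does not give a polynomial bound.

Our second choice of $\Phi$ is indexed by $\Theta=\{\pm n^{-1/2}\}^n$ and has the coordinates

$$\Phi_\theta(z)=\prod_{j=1}^n\frac{1+\sin(\frac\pi2n\theta_jz_j)}2,\qquad D=2^n.\tag{6.2}$$

These form a non-negative partition of unity on $\mathbb R^n$, and $\Phi(\Theta)$ is the standard basis. Since $|1\pm\sin(a+ib)|=\cosh b\pm\sin a$,

$$\sum_\theta|\Phi_\theta(z)|=\prod_j\cosh\big(\tfrac\pi2\sqrt n\,\Im z_j\big)\le\exp\big(\tfrac{\pi^2}8n\|\Im z\|_2^2\big).$$

Within distance $n^{-1/2}$ of $\Omega$ we have $\|\Im z\|_2^2\le2n\rho^2+2/n$. Cauchy's estimates therefore show that, for $Y\in\mathbb R^D$,

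$$\|Y\|_\infty\le c\,n^{-1}e^{-3n^2\rho^2}\quad\Longrightarrow\quad Y^\mathsf T\Phi\in\mathcal F_n(\rho).\tag{6.3}$$

**Theorem 6.4** (Dependence on the width)**.** *Let $a\ge1$. If $A(\rho)(n/\epsilon)^a$ calls suffice for accuracy $\epsilon$ over $\mathbb B^n$, for all $n$ and $\epsilon$, then $A(\rho)\ge\exp(1/(30a\rho^2))$ for all sufficiently small $\rho$.*

*Proof.* Use (6.2) with $\lambda=C\sqrt n$. With probability at least $0.9$, we have $\sup_{\mathbb B^n}|W^\mathsf T\Phi|\le\|W\|_\infty\le\lambda/4$. By (6.3) and Lemma 6.1, accuracy $\epsilon=cn^{-1}e^{-3n^2\rho^2}$ requires at least $c2^n/n$ calls for large $n$. Choose $n=\lfloor1/(10a\rho^2)\rfloor$. Then

$$A(\rho)\ge c_an^{-2a-1}e^{(\log2-0.3)n},$$

and the claim follows from $\log2-0.3>1/3$. □

### 6.3 The location of the queries

In exact arithmetic, the gain comes from Assumption 1.1 and not from the complex oracle itself. Indeed, if Algorithm 1 is run with $\rho/2$, each value $f(x+iy)$ that it needs can be extrapolated from real values on the line $x+\mathbb Ry$, by a geometrically convergent Taylor series. Under noise, the location of the queries matters.

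**Theorem 6.5** (Restricted noisy queries)**.** *Let $\mathcal X=\mathbb B^n$, and let the oracle add independent centred Gaussian noise of variance $\sigma^2$ to the real and imaginary parts.*

*(i) If all queries satisfy $\|z\|_2\le2$, then for every $d\ge2$ and $n\ge2d$, accuracy $c_d$ requires at least $c_d\sigma^2n^d$ calls.*

*(ii) If all queries are real, then accuracy $\epsilon\le cn^{-1}e^{-3n^2\rho^2}$ requires at least $c\,2^n\sigma^2/\epsilon^2$ calls.*

*Proof.* Use (6.1) with $\Theta_0$ for (i), and (6.2) for (ii). Let $f_\theta=-4\epsilon\,\Phi(\theta)^\mathsf T\Phi$, which belongs to $\mathcal F_n(\rho)$ for the stated accuracies. An $\epsilon$-minimizer satisfies $\Phi(\theta)^\mathsf T\Phi(\hat x)\ge3/4$. Since $\|\Phi(\hat x)\|_2\le1$, a given point does so for at most one $\theta$.

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of a run on $0$ and on $f_\theta$. Averaged over $\theta$, their total variation distance is at least $2/3-1/D\ge1/6$. Pinsker's inequality and the chain rule give

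$$\frac1{18}\le\frac1D\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\frac{8\epsilon^2}{D\sigma^2}\sum_{l=1}^K\mathbb E_0\|\Phi(z_l)\|_2^2,$$

where $z_1,\dots,z_K$ are the queries. Finally, $\|\Phi(z_l)\|_2\le2^d$ in (i) and $\|\Phi(z_l)\|_2\le1$ in (ii). □

Part (i) covers every method that applies (1.2) at feasible points. For $\sigma=1$ such methods admit no polynomial bound, whereas Algorithm 1 needs $\widetilde O(n^2/\epsilon^2)$ calls. Part (ii) shows that at very high accuracy, real queries lose a factor exponential in $n$ wherever they are placed.

## 7 Future work

On the ball, the exponent $1$ of $n$ and the exponent $2$ of $1/\epsilon$ are each optimal, but we attain them by different methods. We do not know whether $\widetilde O(n/\epsilon^2)$ calls suffice. The method of Section 5 also differences nearby values to obtain Hessian products, so a version free of cancellation would be useful. Finally, it remains to find subclasses for which the explicit models can be minimized efficiently.

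## A Appendix

The routines below are classical; see [KW92] for (i) and [SRB11] for (iii).

**Lemma A.1** (Matrix routines)**.** *Let $H$ and $A$ be real symmetric matrices with $\|H\|_2\le1$ and $0\preceq A\preceq4I$, whose products with vectors are available to any prescribed accuracy. Let $\epsilon,\gamma,\eta\in(0,\frac12]$.*

*(i) Given a subspace $E$ of dimension at least three, $C\epsilon^{-1}\log(n/(\gamma\epsilon))$ products yield, with probability at least $1-\gamma$, an $\epsilon$-minimizer of $v^\mathsf THv$ over the unit sphere of $E$.*

*(ii) For $\lambda\ge\epsilon$ there is an explicit polynomial $\pi_\lambda$, of degree at most $C\epsilon^{-1/2}\log(1/(\epsilon\eta))$, with $\|\pi_\lambda(A)-(A+\lambda I)^{-1}\|_2\le\eta$.*

*(iii) For an explicit convex $N:\mathbb R^n\to\mathbb R$, $\lceil4/\epsilon\rceil$ products yield an $\epsilon$-minimizer of $\Psi(x)=\frac12x^\mathsf TAx+N(x)$ over $\mathbb B^n$.*

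*Proof.* (i) The compression of $2I-H$ to $E$ has spectrum in $[1,3]$. With probability at least $1-\gamma$, a uniform unit vector in $E$ has squared overlap at least $\gamma^2/n$ with a top eigenvector. After $\ell$ multiplications, the eigenvalues at least $\epsilon/4$ below the top carry at most a fraction $n\gamma^{-2}(1-\epsilon/12)^{2\ell}$ of the squared norm. Once this is below $\epsilon/8$, the Rayleigh quotient is within $\epsilon/2$ of optimal. The exact iterate has norm at least one, so sufficiently accurate products, projected onto $E$, add at most $\epsilon/2$.

(ii) With the Chebyshev polynomial $T_\ell$, take

$$\pi_\lambda(s)=\frac{1-T_\ell(1-s/2)/T_\ell(1+\lambda/2)}{s+\lambda}.$$

Its error on $[0,4]$ is at most $2\epsilon^{-1}(1+\sqrt\epsilon)^{-\ell}$.

(iii) Start at $x_0=0$. Given $y_j$ with $\|y_j-Ax_j\|_2\le\epsilon/4$, let $x_{j+1}$ minimize $y_j^\mathsf Tx+2\|x-x_j\|_2^2+N(x)$ over $\mathbb B^n$. For every $x\in\mathbb B^n$, strong convexity of this subproblem and $0\preceq A\preceq4I$ give

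$$\Psi(x_{j+1})-\Psi(x)\le2\|x_j-x\|_2^2-2\|x_{j+1}-x\|_2^2+\epsilon/2.$$

Sum over $j$ and return the average of $x_1,\dots,x_{\lceil4/\epsilon\rceil}$. □
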